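# Central Limit Theorem in separable Banach spaces for absolutely regular random sequences: reduction to the independent case

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $\xi$ be a centered integrable random vector in a separable Banach space, and let $b_n\downarrow0$. We prove that the Central Limit Theorem (CLT) holds for all strictly stationary sequences with the marginal law of $\xi$ and absolute regularity coefficients $\beta(n)\le b_n$ if and only if the classical CLT for independent copies holds for all vectors $\tau\xi\,1\{U\le1/\tau\}$. Here $\tau$ is a positive integer variable, coupled arbitrarily with $\xi$, such that $\mathbf P(\tau>n)\le b_n$, and $U$ is an independent uniform variable.

When $b_n$ is regularly varying with negative index, the reduction also holds at each sample size: the largest expected norms of the sums in the two models agree up to factors depending only on the rate. An example shows that the criterion fails under strong mixing.

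### Key words and phrases

Central Limit Theorem, Banach space, absolute regularity, strong mixing, maximal coupling, holding time, Poisson sums, Lebesgue–Riesz spaces, majorizing measures.

## 1. Statement of the problem, definitions, earlier results.

Let $B$ be a real separable Banach space. Let $\xi$ be a $B$-valued random vector with law $P$, such that $\mathbf E\|\xi\|<\infty$ and $\mathbf E\xi=0$. For a strictly stationary sequence $(\xi_i)$ with marginal law $P$, put $S_n=\xi_1+\dots+\xi_n$.

The coefficient of absolute regularity $\beta(n)$ is the total variation distance (the supremum over events) between the joint law of $(\xi_i)_{i\le0}$, $(\xi_i)_{i\ge n}$ and the product of their laws. Rosenblatt's strong mixing coefficient satisfies $2\alpha(n)\le\beta(n)$.

A *rate* is a nonincreasing sequence $b=(b_n)$ with $b_0=1$ and $b_n\to0$. We also write $b(n)$ for $b_n$. Let $\mathcal M(b)$ be the class of strictly stationary sequences with marginal law $P$ and $\beta(n)\le b_n$ for $n\ge1$.

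**Definition 1.1.** A sequence *satisfies the CLT* if $S_n/\sqrt n$ converges in distribution in $B$ to a centered, possibly degenerate, Gaussian vector. We write $Y\in\mathrm{CLT}$ if independent copies of $Y$ satisfy the CLT.

**Definition 1.2.** A *holding time* is a variable $\tau\in\{1,2,\dots\}$ defined jointly with $\xi$. We write $\tau\in\mathcal T(b)$ if $\mathbf P(\tau>n)\le b_n$ for all $n\ge1$. With $U$ uniform on $[0,1]$ and independent of $(\xi,\tau)$, set
$$\xi^\tau=\tau\,\xi\,1\{U\le1/\tau\}.$$
The sum of $n$ **independent** copies of $\xi^\tau$ is denoted by $S_n^\tau$.

The vector $\xi^\tau$ is centered. It describes an observation that occurs $\tau$ times less often and is then repeated $\tau$ times.

Formica, Ostrovsky and Sirota [11] give sufficient conditions for the CLT in the Lebesgue–Riesz space $L(p)$ under strong and superstrong mixing, by integrating scalar moment inequalities. They ask about mixed-norm and Sobolev spaces, majorizing measures and non-asymptotic estimates. Behind these questions lies a general one: what does mixing add to the independent theory in a given space?

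On the line, the sharp condition is due to Doukhan, Massart and Rio [9]; see also [4]. It was extended to Hilbert spaces in [15]. Bigot [3] extended it to 2-smooth spaces with a Schauder basis, using a one-point $\beta$-coefficient.

Other results in Banach spaces rely on entropy, finite-dimensional approximation or projective conditions [6, 7, 8]. For empirical processes, absolute regularity is treated under bracketing entropy in [10] and under uniform entropy in [16]; see [19] for recent work on geometric strong mixing. To our knowledge, no necessary and sufficient condition valid in every separable Banach space has been published.

**The aim of this paper is to give such a condition under absolute regularity: all sequences in $\mathcal M(b)$ satisfy the CLT if and only if $\xi^\tau\in\mathrm{CLT}$ for all $\tau\in\mathcal T(b)$.**

Weights that describe $\beta$-dependence through a change of the marginal measure go back to the variance inequality in [18]; see also [16]. Sequences that hold their values for random times are the classical extremal examples [9]. What is new here is that such sequences control the whole class in every norm.

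We use the following known facts.

**Maximal coupling** (Goldstein [12], Berbee [2]; see [17, Ch. 5]). Let $L=(\xi_1,\dots,\xi_h)$ and $R=(\xi_{h+1},\dots,\xi_{2h})$. On an extended probability space there is a copy $R^*$ of $R$, independent of $L$, such that $T=\max\{i:R_i\ne R_i^*\}$ (with $\max\emptyset=0$) satisfies
$$\mathbf P(T\ge k)\le\beta(k),\qquad k\ge1. \tag{1}$$
The triple can be realized with $R$ a measurable function of $L$, $R^*$ and an independent uniform variable.

**Tightness and the independent CLT** ([1], [13, §2.1, §10.1]). Fix finite-dimensional subspaces $\{0\}=F_0\subset F_1\subset\cdots$ with dense union, and put $\|x\|_k=\operatorname{dist}(x,F_k)$. A family of random vectors is tight if and only if its image under each $x^*\in B^*$ is tight and $\|\cdot\|_k\to0$ in probability, uniformly over the family.

For a centered integrable $Y$, the relation $Y\in\mathrm{CLT}$ is equivalent to tightness of the normed sums. It is also equivalent to the condition that
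$$\sup_n n^{-1/2}\,\mathbf E\|Y_1+\dots+Y_n\|_k\quad\text{is finite for }k=0\text{ and tends to }0\text{ as }k\to\infty. \tag{2}$$

**The scalar CLT** [9]. For a real variable $Y$, let $Q_Y$ be the decreasing rearrangement of $|Y|$. Put $b^{-1}(u)=\#\{n\ge0:b_n>u\}$ and
$$|Y|_b^2=\int_0^1b^{-1}(u)\,Q_Y^2(u)\,du .$$
If a centered strictly stationary real sequence has $2\alpha(n)\le b_n$ and $|Y_0|_b<\infty$, then its covariance series converges absolutely, and the CLT holds with the sum of this series as variance. If $Y$ is a function of $\xi$, the rearrangement inequality gives
$$|Y|_b^2=\max_{\tau\in\mathcal T(b)}\mathbf E\,\tau Y^2. \tag{3}$$

**Poisson sums.** Let $\nu$ be a finite measure on $B$ with finite first moment. Put
$$\Pi(\nu)=\sum_a\varepsilon_ax_a,\qquad N(\nu)=\mathbf E\|\Pi(\nu)\|,$$
where $\{x_a\}$ is a Poisson process of intensity $\nu$ and the $\varepsilon_a$ are independent random signs. Mass at the origin is ignored, also when such measures are compared. We write $\mathcal L(Y)$ for the law of $Y$.

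- **(N1)** If $\nu$ is the image of a fixed measure under a function $Y$, then $N(\nu)$ is a seminorm in $Y$. It does not increase under conditional expectation or under multiplication of $Y$ by a scalar function bounded by 1.
- **(N2)** $N$ is monotone and subadditive in $\nu$. Also $N(\nu)\le\int\|x\|\,d\nu$, and $N(t\nu)\le tN(\nu)$ for $t\ge1$.
- **(N3)** For independent symmetric $Y_i$, $\mathbf E\|\sum Y_i\|\le2N(\sum\mathcal L(Y_i))$. For i.i.d. centered $Y_i$, the quantities $N(m\mathcal L(Y_1))$ and $\mathbf E\|Y_1+\dots+Y_m\|$ are within a factor 4 of each other.
- **(N4)** For i.i.d. symmetric $Y_i$ and $t>0$, $N(t\mathcal L(Y_1+\dots+Y_m))\le4N(tm\mathcal L(Y_1))$.

(N1) and (N2) follow from Jensen's inequality, the contraction principle and Poisson thinning. (N3) is Le Cam's Poissonization together with symmetrization. For (N4), given $k$ Poisson points the expected norm is at most $2N(km\mathcal L(Y_1))\le2(1+k/t)N(tm\mathcal L(Y_1))$; now average over $k$.

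## 2. Moment estimates for the norm of sums of absolutely regular random vectors.

Define
$$M_n(b)=\sup_{\mathcal M(b)}\mathbf E\|S_n\|,\qquad I_n(b)=\sup_{\tau\in\mathcal T(b)}\mathbf E\|S^\tau_n\|,\qquad b^*_n=\sum_{k\ge0}b(2^kn).$$
The definitions of $\mathcal T(b^*)$ and $I_n(b^*)$ make sense even if some $b_n^*$ exceed 1.

**Theorem 2.1.** *The following estimates hold for all $B$, $P$ and $n\ge1$.*

*(a) For every rate, $I_n(b)\le C_0M_n(b)$, where $C_0$ is an absolute constant.*

*(b) Suppose $b_m\le Am^{-a}$ for all $m\ge1$, where $a>0$. Then for $0<\delta\le1$,*
$$M_n(b)\le C(A,a,\delta)\max_{1\le m\le n}(n/m)^\delta\,I_m(b^*).$$

*(c) If $b$ is regularly varying with negative index, then*
$$C_0^{-1}I_n(b)\le M_n(b)\le C(b)\,I_n(b).$$

The rate need not be summable. The proofs apply unchanged to any continuous seminorm on $B$.

For (b) we build the sequence from independent pieces along a binary tree, and sort the coupling corrections by their relative length. Each class of corrections forms a sparse tree sum, which we estimate first.

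### Sparse tree sums

Fix $\delta$ and put $\Lambda(\nu)=\sup_{0<t\le1}t^{-\delta}N(t\nu)$. This functional is monotone and subadditive, satisfies (N1) and (N4), and
$$N\le\Lambda,\qquad\Lambda(t\nu)\le t^\delta\Lambda(\nu)\ \ (t\le1),\qquad\Lambda(t\nu)\le t\Lambda(\nu)\ \ (t\ge1). \tag{4}$$
For nonnegative functions $g=(g_s)_{s\ge0}$ on $B$, define the measure
$$\nu_g(G)=\sum_s2^{-s}\int1_G(2^sx)\,g_s(x)\,P(dx).$$

Consider probability spaces $(\Omega_s,\mathbf P_s)$, $0\le s\le\sigma$, where $\Omega_s=\Omega_{s-1}\times\Omega_{s-1}\times\Omega_s'$ carries the product measure for $s\ge1$. A point $\omega\in\Omega_s$ is a labelled binary tree with subtrees $\omega_1,\omega_2$. A node $v$ at depth $k$ determines a point $\omega_v\in\Omega_{s-k}$.

We call this structure a *sparse tree* if each $\Omega_s$ is equipped with:

- a measure-preserving involution, acting factor by factor;
- an invariant event $E_s$, whose probability we denote by $p_s$;
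- a vector $D_s=\sum_u\theta_{s,u}\zeta_{s,u}$ that vanishes outside $E_s$ and changes sign under the involution. The index $u$ runs over a fixed set of at most $2^{s+3}$ elements, each $\zeta_{s,u}$ has law $P$, and the $\theta_{s,u}$ are arbitrary random variables with values in $\{-1,0,1\}$.

The *tree sums* are $Z_0=D_0$ and $Z_s(\omega)=Z_{s-1}(\omega_1)+Z_{s-1}(\omega_2)+D_s(\omega)$.

**The exceptional branch.** As in the Hoffmann-Jørgensen inequality, a rare event can essentially be attributed to only one of two independent halves. To use this, we construct on $E_s$ (when $p_s>0$) a random descending branch $v_0,v_1,\dots,v_s$ starting at the root. Let $v_k'$ be the sibling of $v_k$.

Suppose $v_k$ has been chosen, and put $m_k=\mathbf P_s(E_s,\ \omega_{v_k}\in\cdot)$. This measure has mass $p_s$. Since there are $2^k$ nodes at depth $k$,
$$m_k\le2^k\mathbf P_{s-k}. \tag{5}$$
Let $\varphi$ be the density, relative to $\mathbf P_{s-k-1}$, of the marginal of $m_k$ on the left subtree. Put $\eta=(2^kp_s)^{1/2}$. Choose the left child if $\varphi>\eta$ at the left subtree, and the right child otherwise.

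When the right child is chosen, the law of the sibling has density at most $\eta$. When the left child is chosen, by (5) it has density at most $2^k\mathbf P_{s-k-1}(\varphi>\eta)\le2^kp_s/\eta=\eta$. Hence
$$\mathbf P_s(E_s,\ \omega_{v'_k}\in\cdot)\le2(2^{k-1}p_s)^{1/2}\,\mathbf P_{s-k},\qquad1\le k\le s. \tag{6}$$

For $0\le k\le s$ define the weight $g_{s,k}$ by
$$g_{s,k}(x)P(dx)=2^{-s-4}\sum_u\mathbf P_s\big(E_s,\ \zeta_{s-k,u}(\omega_{v_k})\in dx\big).$$
Define $\tilde g_{s,k}$ in the same way, with the additional restriction $\theta_{s-k,u}(\omega_{v_k})\ne0$. Put $g_s=\sum_kg_{s,k}$ and $\tilde g_s=\sum_k\tilde g_{s,k}$. By (5) and the bound on the number of indices $u$,
$$\tilde g_{s,k}\le g_{s,k}\le\tfrac12\quad P\text{-a.e.},\qquad\int g_s\,dP\le p_s. \tag{7}$$
Note that $g_s$ is determined by the single event $E_s$ and the vectors $\zeta$. It depends neither on the other events nor on the coefficients $\theta$.

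**Lemma 2.1.** *If $p_s\le A2^{-as}$ for all $s$, then $\mathbf E\|Z_\sigma\|\le C(A,a,\delta)\,\Lambda(2^\sigma\nu_{\tilde g})$.*

**Proof.** Put $\Delta=16\,\Lambda(2^\sigma\nu_{\tilde g})$.

*Step 1: the branch sums.* The vector $H_s=1_{E_s}\sum_{k=0}^sD_{s-k}(\omega_{v_k})$ consists of fewer than $2^{s+4}$ terms $\theta\zeta$. Pad the list with zeros to this length. Then $H_s$ is the conditional expectation of $2^{s+4}$ times a uniformly chosen term. The same holds for $D_s$, keeping only the terms with $k=0$. Apply (N1) on the disjoint union of the measure spaces $(\Omega_s,2^{\sigma-s}\mathbf P_s)$. This gives
$$\Lambda\Big(\sum_s2^{\sigma-s}\mathcal L(H_s)\Big)\le\Delta,\qquad\Lambda\big(2^{\sigma-s}\mathcal L(D_s)\big)\le\Delta. \tag{8}$$
By (N3), the sum of $2^{\sigma-s}$ independent copies of $D_s$ therefore has expected norm at most $2\Delta$.

Choose $s_0=s_0(A,a)$ such that $p_s\le1/2$ for $s>s_0$. For $\sigma\le s_0$ the triangle inequality now proves the lemma, so assume $\sigma>s_0$.

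*Step 2: decoupling of the levels.* Write $Y\preceq Y'$ if $\mathbf E\|x+Y\|\le\mathbf E\|x+Y'\|$ for all $x\in B$. This relation is preserved by scaling and by adding an independent vector.

Fix $s>s_0$. Put $p=p_s$ and $Y=Z_{s-1}(\omega_1)+Z_{s-1}(\omega_2)$. Let $G$ have the law of $Y$ given $E_s^c$, and let $V_s$ be an independent copy of $1_{E_s}Z_s$. By the involution, $Y$ is symmetric conditionally on $E_s$ and on $E_s^c$. Jensen's inequality gives
$$\mathbf E\|x+Z_s\|=(1-p)\mathbf E\|x+G\|+\mathbf E\,1_{E_s}\|x+Z_s\|\le\mathbf E\|x+G+V_s\|,$$
and also
$$\mathbf E\Big\|x+\frac Y{1-p}\Big\|\ge(1-p)\,\mathbf E\Big\|x+\frac G{1-p}\Big\|+p\|x\|\ge\mathbf E\|x+G\|.$$
Thus $Z_s\preceq(1-p_s)^{-1}(Z_{s-1}+Z'_{s-1})+V_s$, with three independent symmetric vectors on the right.

Iterate down to level $s_0$. The product $\prod_{s>s_0}(1-p_s)^{-1}$ is bounded in terms of $A$ and $a$. The $2^{\sigma-s_0}$ copies of $Z_{s_0}$ have a sum of expected norm at most $2(s_0+1)\Delta$. The contraction principle and (N3) give
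$$\mathbf E\|Z_\sigma\|\le C\Delta+C\Lambda\Big(\sum_s2^{\sigma-s}\mathcal L(1_{E_s}Z_s)\Big). \tag{9}$$

*Step 3: the siblings.* Expanding along the branch,
$$1_{E_s}Z_s=H_s+\sum_{k=1}^s1_{E_s}Z_{s-k}(\omega_{v_k'}).$$
By (8), the vectors $H_s$ together contribute at most $\Delta$ to the functional $\Lambda$ in (9).

The vector $Z_{s-k}$ is the sum over $i\le s-k$ of sums of $2^{s-k-i}$ independent copies of $D_i$. By (6), (N1), (N4), (4) and (8), the sibling term with indices $(s,k)$ contributes at most
$$4\sum_{i\le s-k}\Lambda\Big((2^{1-k}p_s)^{1/2}\,2^{\sigma-i}\mathcal L(D_i)\Big)\le4(s+1)(2^{1-k}p_s)^{\delta/2}\Delta .$$
The sum of these bounds over $s$ and $k$ is at most $C\Delta$. ∎

### Proof of Theorem 2.1(b)

Denote the maximum in (b) by $K_n$. Since $K_m\le(m/n)^\delta K_n$ for $m\le n$, binary expansion and stationarity reduce the proof to $n=2^J$.

*Step 1: admissible weights.* Let $t\ge1$. Call $g=(g_s)$ *$t$-admissible* if
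$$\sum_sg_s\le t\quad P\text{-a.e.},\qquad\sum_{s\ge j}\int g_s\,dP\le t\,b^*(2^j)\quad(j\ge1).$$
In this case let $\mathbf P(\tau=2^s\mid\xi)=g_s(\xi)/t$ for $s\ge1$, and let $\tau=1$ otherwise. Then $\tau\in\mathcal T(b^*)$ and $\nu_g\le t\mathcal L(\xi^\tau)$.

By (N2) and (N3), $N(u\mathcal L(\xi^\tau))$ is at most $8I_{\lfloor u\rfloor}(b^*)$ for $u\ge1$, and at most $uI_1(b^*)$ for $u\le1$. Hence
$$\Lambda(n\nu_g)\le8tK_n. \tag{10}$$

*Step 2: the coupling tree.* Fix a sequence in $\mathcal M(b)$. We construct paths $W_j$ with the law of $(\xi_1,\dots,\xi_{2^j})$. The path $W_0$ has law $P$. At a node of height $j\ge1$, take the independent paths of its two children as $L$ and $R^*$. Generate $R$ as in (1), using a fresh uniform variable, and put $W_j=(L,R)$. Denote the corresponding index $T$ by $T_j$. Each node of height $j$ also carries an independent uniform index $U_j\in\{1,\dots,2^j\}$.

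Let $\ell:B\to\{0,\dots,J\}$ be a Borel function, to be chosen in Step 3. Its purpose is to prevent a value $x$ from being counted at too many heights. Put $f_j(x)=x\,1\{\ell(x)\le j\}$ and $\Sigma_j=\sum_if_j(W_j(i))$. Then $\Sigma_J$ has the law of $S_n$, and
$$\Sigma_j=\Sigma_{j-1}(\omega_1)+\Sigma_{j-1}(\omega_2)+\sum_{i\le T_j}\big[f_{j-1}(R_i)-f_{j-1}(R_i^*)\big]+\sum_iW_j(i)\,1\{\ell(W_j(i))=j\}. \tag{11}$$
For $j=0$ only the last sum is present.

Take two independent copies of the whole construction, with their interchange as the involution. We form sparse trees indexed by $r=0,\dots,J$. Level $s$ of tree $r$ is located at height $j=r+s\le J$.

- For $r\ge1$, multiply the sum over $i\le T_j$ in (11) by $1\{2^s\le T_j<2^{s+1}\}$, and let $D^r_s$ be the difference of the results in the two copies. Let $E_s^r$ be the event that the indicator equals 1 in at least one copy. By (1), $\mathbf P(E_s^r)\le2b(2^s)$. The vectors $\zeta$ are the $R_i$ and $R_i^*$ of both copies with $i\le\min(2^{s+1},2^{j-1})$.
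- For $r=0$, let $D_s^0$ be the difference between the two copies of $2^sW_s(U_s)\,1\{\ell(W_s(U_s))=s\}$. Again $E_s^0$ is the event that the indicator equals 1 in at least one copy, so $\mathbf P(E^0_s)\le2P(\ell=s)$. The vectors $\zeta$ are the two vectors $W_s(U_s)$, each repeated $2^s$ times.

In all cases the vectors $\zeta$ do not depend on $\ell$, and
$$\theta_{s,u}\ne0\ \text{ in tree }r\quad\Longrightarrow\quad\ell(\zeta_{s,u})\le r+s. \tag{12}$$
Averaging over $U_j$ recovers the last sum in (11). Since $T_j\le2^{j-1}$, the trees with $r\ge1$ account for all the corrections. As $S_n$ is centered,
$$\mathbf E\|S_n\|\le\mathbf E\|\Sigma_J-\Sigma_J'\|\le\sum_{r=0}^J\mathbf E\|Z^r_{J-r}\|. \tag{13}$$

*Step 3: the choice of $\ell$.* Let $g^r_s$ and $\tilde g_s^r$ be the weights of tree $r$, equal to zero for $s>J-r$. Put $G_s=\sum_r(r+1)^{-2}g_s^r$. Define $\ell$ by the downward recursion
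$$\{\ell\ge j\}=\Big\{\sum_{s>j}G_s>4\Big\},\qquad j=J,J-1,\dots,1.$$
This definition is not circular. For $r\ge1$, the weights $g^r_s$ do not depend on $\ell$. The functions $G_s$ with $s>j$ determine the set $\{\ell=j\}$, hence $E_j^0$, hence $g_j^0$ and $G_j$.

By Markov's inequality and (7),
$$P(\ell\ge j)\le\tfrac14\big[2P(\ell>j)+2b^*(2^j)\big].$$
Therefore $P(\ell\ge j)\le b^*(2^j)$ for $j\ge1$. So every tree satisfies the hypothesis of Lemma 2.1, with $A$ replaced by a constant depending on $A$ and $a$. Moreover $\sum_{s\ge j}\int\tilde g^r_s\,dP\le2b^*(2^j)$ for $j\ge1$.

Now consider $x$ with $\ell(x)=l$. The definition of $\ell$ gives $\sum_{s>l+1}g_s^r(x)\le4(r+1)^2$. By (12), outside a null set, $\tilde g^r_{s,k}(x)\ne0$ requires $l\le r+s-k$. At most $(r+2)^2$ pairs $(s,k)$ with $s\le l+1$ satisfy this, and by (7) each contributes at most $1/2$.

Thus $\tilde g^r$ is $6(r+1)^2$-admissible. Lemma 2.1, (4) and (10) give
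$$\mathbf E\|Z^r_{J-r}\|\le C\Lambda(2^{-r}n\,\nu_{\tilde g^r})\le C(r+1)^22^{-r\delta}K_n .$$
Summation in (13) completes the proof. ∎

### Proof of Theorem 2.1(a)

Fix $\tau\in\mathcal T(b)$. Put $w_q=\mathbf P(\tau=q)$ and $P_q=\mathcal L(\xi\mid\tau=q)$.

*Step 1: an extremal sequence.* Take a Poisson process of integer intervals, called blocks, in which each interval of $q$ sites has intensity $w_q/(2q)$. Give each block of length $q$ an independent mark with law $(P_q+P)/2$. If exactly one block covers the site $i$, let $\xi_i$ be its mark. Otherwise let $\xi_i$ be a fresh vector with law $P$.

The number of blocks covering a site is Poisson with mean $1/2$, and the length of such a block has law $(w_q)$. So the sequence is stationary with marginal law $P$.

The variables $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge n}$ share only the blocks covering both $0$ and $n$. The expected number of these is at most $\mathbf P(\tau>n)/2$. In the construction of the future, replace this family of marked blocks by an independent copy. The new future is independent of the past, and it is unchanged if both families are empty. Hence $\beta(n)\le b_n$.

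Let $S_n'$ be formed from the same blocks with new marks and new fresh vectors, and put $V_n=S_n-S_n'$. Given the blocks, $V_n$ is a sum of independent symmetric terms. A block $a$ contributes $q_a'z_a$, where $z_a$ is the difference of its two marks and $q_a'$ is the number of sites in $[1,n]$ covered only by $a$.

Let $z^{(q)}$ denote such a difference for a block of length $q$, and put
$$\mu=\sum_q\frac{w_q}q\,\mathcal L(qz^{(q)}).$$
We have $\mathcal L(z^{(q)})\ge\frac14\mathcal L(x-y)$, where $x\sim P_q$ and $y\sim P$ are independent. Since $y$ is centered, (N1)–(N3) give
$$\mathbf E\|S_n^\tau\|\le16N(n\mu). \tag{14}$$
Put $m=\lceil n/2\rceil$. Split $\mu=\mu_1+\mu_2$ according to $q\le m/2$ or $q>m/2$.

*Step 2: short blocks.* Let $\mathcal A$ be the list of lengths $q_a$ and differences $z_a$ of the blocks that start in $[1,m]$ and have $q_a\le m/2$. These blocks lie in $[1,n]$, and the points $q_az_a$ have intensity $m\mu_1/2$. Given $\mathcal A$, the starting points are independent and uniform on $[1,m]$. Put
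$$\Theta=\prod_{a\in\mathcal A}\Big(1-\frac{q_a}m\Big),\qquad\gamma=\mathbf E_\varepsilon\Big\|\sum_{a\in\mathcal A}\varepsilon_aq_az_a\Big\|,\qquad\gamma'=\mathbf E_\varepsilon\Big\|\sum_{a\in\mathcal A}\varepsilon_aq'_az_a\Big\|.$$
A site of block $a$ avoids the other listed blocks with conditional probability at least $\Theta$. Independently, it avoids the unlisted blocks with probability at least $e^{-1/2}>1/2$. Hence $\mathbf E(q_a'\mid\mathcal A)\ge\Theta q_a/2$. Jensen's inequality and the contraction principle give
$$\gamma'\le\gamma,\qquad\mathbf E(\gamma'\mid\mathcal A)\ge\Theta\gamma/2. \tag{15}$$
Weighting the law of the Poisson list by $\Theta$ multiplies its intensity by $1-q/m\ge1/2$. The normalizing factor is $\mathbf E\Theta\ge e^{-1/2}$. Therefore
$$\mathbf E\|V_n\|\ge\mathbf E\gamma'\ge\tfrac14N(m\mu_1/4)\ge\tfrac1{32}N(n\mu_1).$$

*Step 3: long blocks.* A block of length $q>m/2$ that covers the site $m$ contains at least $m/2$ sites of $[1,n]$. The other blocks avoid both $m$ and any given one of these sites with probability at least $e^{-1}$. When such a block is the only one covering $m$, retain only its term in $V_n$, using Jensen's inequality. The Mecke formula for Poisson processes and (N2) give
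$$\mathbf E\|V_n\|\ge\frac m{4e}\sum_{q>m/2}w_q\,\mathbf E\|z^{(q)}\|\ge\frac1{8e}N(n\mu_2).$$
Since $\mathbf E\|V_n\|\le2\mathbf E\|S_n\|$, assertion (a) follows from (14). ∎

### Proof of Theorem 2.1(c)

Regular variation gives constants $A\ge1$, $a>0$ and $0<\kappa<1$ such that, for $n\ge1$,
$$b_n\le An^{-a},\qquad b_n^*\le Ab_n,\qquad b_n\ge\kappa\, b_{\lfloor n/2\rfloor}.$$
Given $\tau\in\mathcal T(b^*)$, keep it with probability $1/A$, independently, and replace it by 1 otherwise. The result belongs to $\mathcal T(b)$. By (N2) and (N3), $I_m(b^*)\le16AI_m(b)$.

Next let $\tau\in\mathcal T(b)$ and $k\ge0$. Put $\tau'=2^k\tau$ with probability $\kappa^k$, independently, and $\tau'=1$ otherwise. Then $\tau'\in\mathcal T(b)$ and
$$\mathcal L(\xi^{\tau'})\ge(\kappa/2)^k\mathcal L(2^k\xi^\tau).$$
Hence $I_m(b)\le16\cdot2^{-k}I_n(b)$ whenever $m\le(\kappa/2)^kn$. With $\delta=1/\log_2(2/\kappa)$, this gives $(n/m)^\delta I_m(b)\le32I_n(b)$ for all $m\le n$. Now apply (a) and (b). ∎

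## 3. Main result: a criterion for the Central Limit Theorem in separable Banach spaces.

**Theorem 3.1.** *Let $\xi$ be a centered integrable vector in a separable Banach space $B$, and let $b$ be any rate. The following are equivalent.*

*(i) Every sequence in $\mathcal M(b)$ satisfies the CLT.*

*(ii) For every sequence in $\mathcal M(b)$, the vectors $S_n/\sqrt n$ are tight.*

*(iii) $\xi^\tau\in\mathrm{CLT}$ for every $\tau\in\mathcal T(b)$.*

*In this case the limit in (i) has covariance $\sum_{i\in\mathbb Z}\mathbf E\,x^*(\xi_0)\,y^*(\xi_i)$, where $x^*,y^*\in B^*$.*

Condition (iii) concerns each holding time separately, while Theorem 2.1 involves a supremum. We first show that the uniformity is automatic.

Let $N_k$ be the functional $N$ for the seminorm $\|\cdot\|_k$. Put
$$\lambda_k(\nu)=\sup_{t>0}t^{-1/2}N_k(t\nu),\qquad\lambda_k(Y)=\lambda_k(\mathcal L(Y)).$$
Then $\lambda_k(t\nu)=\sqrt t\,\lambda_k(\nu)$. By (N2) and (N3), for centered $Y$ the quantity $\lambda_k(Y)$ equals the supremum in (2) up to absolute factors.

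**Lemma 3.1.** *Under (iii), $\sup_{\tau\in\mathcal T(b^*)}\lambda_k(\xi^\tau)\to0$ as $k\to\infty$, provided $\sum b_n<\infty$.*

**Proof.** *Step 1: uniformity over $\mathcal T(b)$.* Suppose that the supremum over $\mathcal T(b)$, which is nonincreasing in $k$, exceeds $2\epsilon>0$ for all $k$. We choose $m_i$, $k_i$ and $\tau_i$ inductively, starting with $m_1=1$.

Condition (iii) with $\tau=1$ gives $\xi\in\mathrm{CLT}$. So, given $m_i$, we can choose $k_i\ge i$ with $m_i\lambda_{k_i}(\xi)<\epsilon$. Choose $\tau_i\in\mathcal T(b)$ with $\lambda_{k_i}(\xi^{\tau_i})>2\epsilon$. By (N1), the part $\{\tau_i\le m_i\}$ contributes less than $\epsilon$. By monotone convergence, there is $m_{i+1}>m_i$ such that
$$\lambda_{k_i}\big(\xi^{\tau_i}1\{m_i<\tau_i\le m_{i+1}\}\big)>\epsilon,\qquad b(m_{i+1})\le b(m_i)/2.$$

Realize all the $\tau_i$ together, conditionally independent given $\xi$. Let $\tau_i'=\tau_i$ if $m_i<\tau_i\le m_{i+1}$, and $\tau_i'=1$ otherwise. Then $\tau=\sup_i\tau_i'$ satisfies $\mathbf P(\tau>n)\le3b_n$.

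Use the same $U$ for all holding times. Since $\tau\ge\tau_i'$, the vector $\xi^{\tau_i'}$ is the conditional expectation of $\xi^\tau$ given $\xi$, $\tau$, $\tau_i'$ and $1\{U\le1/\tau_i'\}$. So $\lambda_{k_i}(\xi^\tau)>\epsilon$ for all $i$.

Finally, keep $\tau$ with probability $1/3$ and replace it by 1 otherwise. The result $\tilde\tau$ lies in $\mathcal T(b)$, and $\lambda_{k_i}(\xi^{\tilde\tau})\ge\epsilon/\sqrt3$ for all $i$. This contradicts (iii) and (2).

*Step 2: passage to $b^*$.* It suffices to prove that $\sup_{\mathcal T(b^*)}\lambda_k(\xi^\tau)\le C\sup_{\mathcal T(b)}\lambda_k(\xi^\tau)$, with $C$ absolute.

For $\tau\in\mathcal T(b^*)$, put $\pi_s(x)=\mathbf P(2^s<\tau\le2^{s+1}\mid\xi=x)$. By (N1) and (N2),
$$\lambda_k(\xi^\tau)\le\lambda_k(\xi)+2\lambda_k(\nu_\pi).$$
Since $\int\pi_s\,dP\le b^*(2^s)$, we may split $\pi_s=\sum_{i\ge s}\pi_{s,i}$ into nonnegative parts with $\int\pi_{s,i}\,dP\le b(2^i)$.

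For $b(2^i)>0$, let $e(i)$ be the largest $e$ such that $b(2^e)$ and $b(2^i)$ lie in the same interval $(2^{-j-1},2^{-j}]$. Fix $c,d\ge0$ and collect the pairs $(s,i)$ with $i-s=c$ and $e(i)-i=d$. For these pairs set $h_{e(i)}=\pi_{s,i}$, and let all other $h_e$ vanish.

Then $\sum_eh_e\le1$. Each of the above intervals is used at most once, so $\sum_{e\ge s}\int h_e\,dP\le4b(2^s)$ for every $s$. As in the derivation of (10), $\nu_h\le4\mathcal L(\xi^{\tau'})$ for some $\tau'\in\mathcal T(b)$.

The part of $\nu_\pi$ given by the collected pairs is obtained from $\nu_h$ by dividing the vectors by $2^{c+d}$ and multiplying the intensity by $2^{c+d}$. Its value of $\lambda_k$ is $2^{-(c+d)/2}\lambda_k(\nu_h)$. Sum over $c$ and $d$. ∎

**Proof of Theorem 3.1.** The implication (i) ⇒ (ii) is clear.

*(iii) ⇒ (i).* We may assume that $\xi$ is not almost surely zero. For $x^*\in B^*$ and $\tau\in\mathcal T(b)$, we have $\mathbf E\,\tau x^*(\xi)^2=\mathbf E\,x^*(\xi^\tau)^2<\infty$. By (3), $|x^*(\xi)|_b<\infty$. The scalar CLT therefore applies to every $x^*(S_n)/\sqrt n$ and gives the stated covariance.

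Choosing $x^*$ for which $x^*(\xi)$ is not almost surely zero, we also obtain $\sum b_n<\infty$. Hence $b_n\le A/n$ for some $A$. Apply Theorem 2.1(b) to $\|\cdot\|_k$ with $\delta=1/2$, and then Lemma 3.1:
$$\sup_nn^{-1/2}\,\mathbf E\|S_n\|_k\le C\sup_{\tau\in\mathcal T(b^*)}\lambda_k(\xi^\tau)\longrightarrow0 .$$
So the vectors $S_n/\sqrt n$ are tight, and (i) follows.

*(ii) ⇒ (iii).* Fix $\tau\in\mathcal T(b)$. We use the sequence and the notation from the proof of Theorem 2.1(a). By (ii), the vectors $V_n/\sqrt n$ are tight.

Fix $k$, and define $\gamma$ and $\gamma'$ with the seminorm $\|\cdot\|_k$. From (15),
$$\mathbf P(\gamma'\ge\Theta\gamma/4\mid\mathcal A)\ge\Theta/4 .$$
Inserting independent signs in all the terms of $V_n$ does not change its law. After this insertion $\mathbf E_\varepsilon\|V_n\|_k\ge\gamma'$. The Kahane and Paley–Zygmund inequalities then give
$$\mathbf P(\|V_n\|_k\ge\Theta\gamma/8\mid\mathcal A)\ge c\,\Theta,$$
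with $c>0$ absolute. Also $\mathbf E\log(1/\Theta)\le2\,\mathbf E\sum_{a\in\mathcal A}q_a/m\le1$. By Markov's inequality, for all $u,v>0$ and $0<\theta<1$,
$$\mathbf P\big(\|\Pi(m\mu_1/2)\|_k>v\sqrt n\big)\le\frac uv+\frac1{\log(1/\theta)}+\frac1{c\theta}\,\mathbf P\Big(\|V_n\|_k>\frac{\theta u\sqrt n}8\Big).$$

First make $\theta$ and $u/v$ small. Taking $k=0$ and $u$ large shows that $\Pi(m\mu_1/2)/\sqrt n$ is bounded in probability. Fixing $v$ and letting $k\to\infty$ then shows that this family is tight.

The mass of $m\mu_2/2$ is at most $\mathbf P(\tau>m/2)$, which tends to zero. So $\Pi(m\mu/2)/\sqrt m$ is tight as well. But $\Pi(m\mu/2)$ is the sum of $m$ independent copies of $\Pi(\mu/2)$. Hence $\Pi(\mu/2)\in\mathrm{CLT}$, and it satisfies (2). By (14), applied to each seminorm $\|\cdot\|_k$, so does $\xi^\tau$. ∎

Every criterion for the independent CLT can now be used under absolute regularity. We state some consequences for the settings raised in [11]. The underlying measures are assumed $\sigma$-finite and separable.

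**Corollary 3.1.** *Consider property (i) of Theorem 3.1.*

1. *If $B$ has type 2, then $\big|\,\|\xi\|\,\big|_b<\infty$ is sufficient. This covers the mixed spaces $L(p_1,\dots,p_d)$ and the Sobolev spaces with exponents in $[2,\infty)$.*
2. *If $B=L(p_1,\dots,p_d)$ with all $p_i\in[1,2]$, it is necessary and sufficient that $t\mapsto(\mathbf E\,\tau\xi(t)^2)^{1/2}$ belong to $B$ for every $\tau\in\mathcal T(b)$.*
3. *Let $B=C(T)$, where the compact metric space $T$ carries a probability measure $\mathfrak m$ such that*
$$\lim_{\eta\to0}\ \sup_{t\in T}\int_0^\eta\sqrt{\log\big(1/\mathfrak m(\mathrm{Ball}(t,u))\big)}\,du=0.$$
*Then $\big|\,\|\xi\|+\mathrm{Lip}(\xi)\,\big|_b<\infty$ is sufficient.*

**Proof.** For every measurable seminorm $\rho$ we have $\mathbf E\rho(\xi^\tau)^2=\mathbf E\,\tau\rho(\xi)^2\le|\rho(\xi)|_b^2$. Apply to $\xi^\tau$ the following results for centered vectors [13, Chs. 9, 10, 14].

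In type 2 spaces a finite second moment implies the CLT (Hoffmann-Jørgensen and Pisier). The spaces in item 2 have cotype 2, so the CLT is equivalent to being pregaussian (Jain); in these spaces this means that the pointwise standard deviation belongs to $B$. Under the majorizing measure condition, a square integrable Lipschitz norm implies the CLT (Heinkel). ∎

## 4. The case of the strong mixing condition.

In Theorem 3.1 the coefficient $\beta$ cannot be replaced by $\alpha$, even for bounded vectors and geometric rates.

**Theorem 4.1.** *There is a bounded centered strictly stationary sequence in $c_0$, with $\alpha(n)\le2^{-n}$, such that $S_n/\sqrt n$ is not tight although $\xi^\tau\in\mathrm{CLT}$ for every holding time with $\mathbf E\tau<\infty$.*

**Proof.** By [14], there are 18-regular graphs of arbitrarily large girth whose simple random walks have norm at most $2\sqrt{17}/18<1/2$ on the centered functions in $L^2$. Put $r_k=8^k$. Choose such a graph, with vertex set $\mathcal V_k$ and girth greater than $6r_k+1$. All its balls of radius $r_k$ contain the same proportion $c_k\le1/2$ of the vertices. Define
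$$f_k(v)=\big(1\{d(v,z)\le r_k\}-c_k\big)_{z\in\mathcal V_k}.$$
Let $(Y_i^k)_i$, $k\ge1$, be independent stationary walks on these graphs, and put $\xi_i=(2^{-k}f_k(Y^k_i))_{k\ge1}\in c_0$.

The maximal correlation at lag $n$ of each walk is at most $2^{-n}$. For an independent family, it is the supremum of the individual values [5]. Hence $\alpha(n)\le2^{-n}$.

The coordinate $z=Y_1^k$ shows that $\|S_{r_k}\|\ge2^{-k}r_k/2$. So $\|S_{r_k}\|/\sqrt{r_k}\ge2^{k/2-1}$ almost surely, and tightness fails.

Next we check that the balls of radius $r_k$ shatter no three points. Suppose three points lie in one such ball. Every ball of radius $r_k$ that meets them lies in the concentric ball of radius $3r_k$, which is a tree. Let $o$ be the median of the three points, and label them so that $d(o,v_1)\ge d(o,v_2)\ge d(o,v_3)$. From any center, one of the paths to $v_1$ and $v_2$ passes through $o$. So a ball containing $v_1$ and $v_2$ also contains $v_3$.

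Dudley's entropy bound for Vapnik–Chervonenkis classes [13, Ch. 14] now gives
$$\mathbf E_\varepsilon\Big\|\sum_i\varepsilon_ia_if_k(v_i)\Big\|_\infty\le C\Big(\sum_ia_i^2\Big)^{1/2}$$
for all real $a_i$ and all vertices $v_i$, with $C$ absolute. By symmetrization, the $k$-th component of $S_n^\tau$ has expected norm at most $2C\,2^{-k}\sqrt{n\,\mathbf E\tau}$. The components are finite-dimensional and these bounds are summable in $k$. Hence $S_n^\tau/\sqrt n$ is tight. ∎

## 5. Concluding remarks.

**A.** Theorem 3.1 characterizes the CLT for the whole class $\mathcal M(b)$. An individual sequence may satisfy the CLT when (iii) fails. The theorem also assumes stationarity and absolute regularity, so it does not contain the strong mixing statement of [11]. By Theorem 4.1, a criterion under strong mixing in general Banach spaces must take a different form.

**B.** For geometric rates, Theorem 2.1(b) retains the factor $(n/m)^\delta$. We do not know whether $M_n(b)\le CI_n(b)$ holds for them. This does not affect Theorem 3.1, which holds for every rate.

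**C.** The comparison in Section 2 concerns expected norms. It would be useful to know for which rates it extends to all convex functionals of $S_n$. That would reduce the exponential tail estimates asked for in [11] to the independent case as well, for absolutely regular sequences.
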